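# EXCESS MASS AND GOODNESS-OF-FIT: A SHORT CONSISTENCY PROOF FOR THE MINIMUM VOLUME SET TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polonik (1999) tests a simple hypothesis in arbitrary dimension by comparing the empirical and the hypothetical distribution on minimum volume sets from a class $\mathcal C$. We give a short proof of his consistency theorem, consisting of four inequalities between excess masses and the strong law of large numbers for two fixed sets. We assume that minimum volume sets exist and that $\mathcal C$ is a Glivenko–Cantelli class containing the level sets of the true and the hypothetical density. The original conditions on boundedness, flat parts, uniqueness and the masses of the empirical sets are not needed. The same argument bounds the probability of a type II error exponentially. We also derive the distribution-free null limit, following Polonik's reduction and under his assumptions. One of these, the uniform consistency of the empirical sets, is automatic if $\mathcal C$ is a Glivenko–Cantelli class containing the level sets of a null density without flat parts.

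*Key words and phrases.* Excess mass, Kolmogorov–Smirnov test, level sets, minimum volume sets.

## 1. Introduction

The Kolmogorov–Smirnov test compares two distributions on the half-lines that end at quantiles. In higher dimensions, sets of smallest volume with a given probability content can replace these half-lines. Such generalized quantiles were studied by Einmahl and Mason (1992) and Polonik (1997). Polonik (1999), cited below as P99, turned them into a goodness-of-fit test. Glazer, Lindenbaum and Markovitch (2012) later used a test of this kind to detect distributional change.

Let $\nu$ be a measure on $(\mathcal X,\mathcal A)$, and let $F$ and $G$ be probability measures with $\nu$-densities $f$ and $g$. We observe i.i.d. $X_1,X_2,\dots$ from $F$ and wish to test $F=G$. Write $F_n$ for the empirical measure of the first $n$ observations, and fix a class $\mathcal C\subset\mathcal A$.

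**Definition 1.1.** A *minimum volume set* (MV-set) for a probability measure $\mu$ at level $\alpha\in[0,1]$ is a minimizer $C_\mu(\alpha)$ of $\nu(C)$ among the sets $C\in\mathcal C$ with $\mu(C)\ge\alpha$. For $\mu=F_n$ we write $C_n(\alpha)$.

Polonik's statistic is

$$
T_n=\sup_{\alpha\in[0,1]}\Big[\,|(F_n-G)(C_G(\alpha))|+|(F_n-G)(C_n(\alpha))|\,\Big].
$$

Let $\Gamma_f(\lambda)=\{f\ge\lambda\}$ denote the level sets of $f$. We say that $f$ has *no flat parts* if $\nu\{f=\lambda\}=0$ for all $\lambda>0$. The class $\mathcal C$ is a *$GC(F)$-class* if $\sup_{C\in\mathcal C}|F_n(C)-F(C)|\to0$ a.s.

The theorem that makes $T_n$ a test of goodness-of-fit is Theorem 3.4 of P99. It states that

$$
F=G\quad\Longleftrightarrow\quad T_n\to0\ \text{ a.s.}\tag{1}
$$

if $\mathcal C$ is a $GC(F)$-class containing the level sets of $f$ and $g$, and if in addition:

- $\nu$ is Lebesgue measure on $\mathbf R^d$;
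- the MV-sets of $F$ and $G$ are unique up to null sets;
- $f$ has no flat parts and $g$ is bounded;
- $\sup_\alpha|F_n(C_n(\alpha))-F(C_F(\alpha))|\to0$ a.s.

The proof in P99 has three parts. The empirical MV-sets converge to those of $F$ (Lemma 3.3, for whose proof the reader is referred to the methods of Polonik (1997)). This yields an asymptotic lower bound for $T_n$ (Theorem 3.2). Finally, two distributions that agree on the level sets of both densities coincide (Lemma 1.2, proved through the extreme points of the convex hull of the pairs $(\nu(C),F(C))$). We know of no other proof of (1).

Our proof uses none of these results and none of the four listed conditions. It rests on the observation that $T_n$ controls empirical excess masses at every sample size. A single empirical MV-set enters, only through its defining property, and it need not converge.

The excess mass $F(C)-\lambda\nu(C)$ is due to Hartigan (1987) and Müller and Sawitzki (1991); see also Polonik (1995). It is the Lagrangian of the minimum volume problem, a view stressed by Goix, Sabourin and Clémençon (2015). Its maximization by level sets already underlies Lemma 1.2 of P99. Comparing an empirical MV-set with an admissible level set is also a familiar step in the estimation of such sets [Polonik (1997), Scott and Nowak (2006)]. Our contribution is to apply these ideas to the test statistic itself.

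The other principal result of P99, Theorem 3.6, gives the limit law of $T_n$ under the null hypothesis. Its deduction from its hypotheses is already brief, and we do not claim to shorten that step. We prove it in full, and we verify its hypothesis on the convergence of the empirical sets in the level set case.

Section 2 contains the basic inequality, Section 3 the asymptotic results and Section 4 some remarks. All proofs are in Section 5. The proof of (1) consists of the first three proofs there.

## 2. Comparing excess masses

*Basic assumptions.* Throughout, $F$ and $G$ have $\nu$-densities, and MV-sets for $G$ and $F_n$ exist at every level. They need not be unique; any selection may be fixed. As in P99, the random quantities considered are taken to be measurable.

For $\lambda>0$, a probability measure $\mu$ and a set $C$ with $\nu(C)<\infty$, put

$$
E^\lambda_\mu(C)=\mu(C)-\lambda\nu(C).
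$$

Level sets have finite volume, since $\nu(\Gamma_f(\lambda))\le1/\lambda$. Define

$$
\kappa(\lambda)=E_F^\lambda(\Gamma_f(\lambda))-E_F^\lambda(\Gamma_g(\lambda)),\qquad \kappa^*=\sup_{\lambda>0}\kappa(\lambda).
$$

Thus $\kappa(\lambda)$ is the excess mass that $F$ loses when its level set is replaced by that of $G$.

The first lemma collects elementary facts. Parts (a) and (b) are well known; for (a) see, for example, Rigollet and Vert (2009), Section 2.1.

**Lemma 2.1.**

(a) *For $\lambda>0$ and $\nu(C)<\infty$,*

$$
E_F^\lambda(\Gamma_f(\lambda))-E_F^\lambda(C)=\int_{\Gamma_f(\lambda)\Delta C}|f-\lambda|\,d\nu\ \ge 0,\tag{2}
$$

*and likewise for $G$ and $g$.*

(b) *If $\lambda>0$ and $B=\Gamma_g(\lambda)\in\mathcal C$, then $\nu(C_G(G(B))\,\Delta\, B)=0$.*

(c) *If $F\ne G$, then $\kappa>0$ on some interval of positive length.*

The next inequality is the key step.

**Lemma 2.2.** *Let $\lambda>0$. Suppose that $B=\Gamma_g(\lambda)\in\mathcal C$, and let $A\in\mathcal C$ have finite volume. Then, almost surely, for every $n$,*

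$$
E^\lambda_{F_n}(A)-E^\lambda_{F_n}(B)\le 2T_n.\tag{3}
$$

The left-hand side of (3) is an average of bounded i.i.d. random variables. For $A=\Gamma_f(\lambda)$ its expectation is $\kappa(\lambda)$.

## 3. Asymptotics of the test statistic

*Consistency.* Part (b) of the following theorem contains Theorem 3.4 of P99.

**Theorem 3.1.** *Suppose that $\Gamma_f(\lambda),\Gamma_g(\lambda)\in\mathcal C$ for all $\lambda>0$.*

(a) *If $F\ne G$, then $\liminf_{n}T_n\ge\kappa^*/2>0$ a.s.*

(b) *If $\mathcal C$ is a $GC(F)$-class, then $F=G$ if and only if $T_n\to0$ a.s.*

Since (3) holds for each $n$, it also bounds the probability of a type II error.

**Corollary 3.2.** *Suppose that $\Gamma_f(\lambda),\Gamma_g(\lambda)\in\mathcal C$ for all $\lambda>0$. For every $n$ and $0\le t<\kappa^*/2$,*

$$
P(T_n\le t)\le\exp\{-n(\kappa^*-2t)^2/2\}.
$$

*If $f,g\le M$, then $\kappa^*\ge(2M)^{-1}\int(f-g)^2\,d\nu$.*

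*The limit law under the null hypothesis.* Put

$$
S_n=\sup_{\alpha\in[0,1]}|(F_n-G)(C_G(\alpha))|,\qquad Z_n=\sqrt n\,(F_n-F),\qquad d_F(C,D)=F(C\Delta D).
$$

Consider the following conditions.

**(N)** The sets $C_G(\alpha)$, $0<\alpha<1$, increase with $\alpha$, and $\alpha\mapsto G(C_G(\alpha))$ maps $[0,1]$ onto $[0,1]$.

**(C)** $\sup_\alpha d_F(C_n(\alpha),C_G(\alpha))\to0$ in probability.

**(E)** For every $\varepsilon>0$,

$$
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ P\Big(\sup_{C,D\in\mathcal C:\ d_F(C,D)\le\eta}|Z_n(C)-Z_n(D)|>\varepsilon\Big)=0.
$$

The next theorem contains Theorems 3.5 and 3.6 of P99. We write $\mathbb B$ for a standard Brownian bridge.

**Theorem 3.3.** *Assume* (N).

(a) *If $F(C_G(\alpha))=G(C_G(\alpha))$ for all $\alpha$, then $S_n$ has the law of the Kolmogorov–Smirnov statistic of $n$ uniform observations. Hence $\sqrt n\,S_n\to\sup_t|\mathbb B(t)|$ in distribution.*

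(b) *If $F=G$ and* (C) *and* (E) *hold, then $\sqrt n\,T_n\to2\sup_t|\mathbb B(t)|$ in distribution.*

For level sets, (N) and (C) need not be assumed. The following is the null case of Lemma 3.3(b) of P99, without its boundedness condition and without its condition on the masses $F_n(C_n(\alpha))$.

**Proposition 3.4.** *Let $F=G$. Suppose that $g$ has no flat parts and that $\mathcal C$ is a $GC(G)$-class containing $\Gamma_g(\lambda)$ for all $\lambda>0$. Then the sets $C_G(\alpha)$, $0<\alpha<1$, can be chosen to be level sets of $g$. With this choice* (N) *holds, and* (C) *holds with almost sure convergence.*

Suppose that $G$ and $\mathcal C$ are as in Proposition 3.4, with that choice of MV-sets, and that (E) holds when $F=G$. For $0<\gamma<1$ let $k_\gamma$ be the $(1-\gamma)$-quantile of $\sup_t|\mathbb B(t)|$. The test that rejects when $\sqrt n\,T_n>2k_\gamma$ then has asymptotic level $\gamma$. Its power tends to one exponentially fast against every fixed $F\ne G$ having a density whose level sets lie in $\mathcal C$.

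## 4. Discussion

*The characterization by level sets.* Lemma 1.2 of P99 follows directly from Lemma 2.1. If $F$ and $G$ agree on $A=\Gamma_f(\lambda)$ and on $B=\Gamma_g(\lambda)$, then

$$
E_F^\lambda(A)=E_G^\lambda(A)\le E_G^\lambda(B)=E_F^\lambda(B),
$$

so $\kappa(\lambda)=0$. If this happens for almost every $\lambda>0$, then $F=G$ by Lemma 2.1(c).

*Flat parts.* Let $F$ be uniform on $[0,1]$, let $\nu$ be Lebesgue measure and let $\mathcal C$ be the closed intervals. Every closed subinterval of $[0,1]$ of length $\alpha$ is an MV-set at level $\alpha$, so the empirical MV-sets have no distinguished target. Theorem 3.1 covers this $F$ nonetheless.

*Level sets outside the class.* The condition on the level sets of $f$ cannot simply be deleted. Following an example in P99, let $G$ be the law of a standard normal variable $Y$ and $F$ the law of $|Y|$. Let $\mathcal C$ consist of the closed intervals centered at zero, including $\mathbf R$. Then $F$ and $G$ agree on $\mathcal C$, and $T_n\to0$ a.s.

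The condition can be weakened, however. By (3) and the strong law, $\liminf_n T_n>0$ a.s. whenever $E_F^\lambda(A)>E_F^\lambda(\Gamma_g(\lambda))$ for some $A\in\mathcal C$ of finite volume and some $\lambda>0$ with $\Gamma_g(\lambda)\in\mathcal C$. We do not treat consistency for classes unrelated to level sets, which is the subject of Theorem 3.2 of P99.

## 5. Proofs

**Proof of Lemma 2.1.** (a) The left-hand side of (2) equals $\int(1_{\Gamma_f(\lambda)}-1_C)(f-\lambda)\,d\nu$. The integrand is $|f-\lambda|$ on the symmetric difference and zero elsewhere.

(b) The set $D=C_G(G(B))$ satisfies $G(D)\ge G(B)$ and $\nu(D)\le\nu(B)$. By (a) we also have $E_G^\lambda(D)\le E_G^\lambda(B)$. Hence $\nu(D)=\nu(B)$ and $\int_{B\Delta D}|g-\lambda|\,d\nu=0$. Since $g<\lambda$ outside $B$, it follows that $\nu(D\setminus B)=0$. As the volumes are equal and finite, $\nu(B\setminus D)=0$ too.

(c) Both densities integrate to one, so $F\neq G$ implies $\nu\{g<f\}>0$. There are therefore rationals $0<r<s$ with $\nu\{g<r,\ f>s\}>0$. For $\lambda\in[r,s]$ this set lies in $\Gamma_f(\lambda)\setminus\Gamma_g(\lambda)$, and $f>\lambda$ on it. Now (2) gives $\kappa(\lambda)>0$. $\square$

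**Proof of Lemma 2.2.** Let $C=C_n(F_n(A))$ be the empirical MV-set at the level attained by $A$. By definition, $F_n(C)\ge F_n(A)$ and $\nu(C)\le\nu(A)$. Hence

$$
E^\lambda_{F_n}(A)\ \le\ E^\lambda_{F_n}(C)\ \le\ E^\lambda_G(C)+T_n\ \le\ E^\lambda_G(B)+T_n\ \le\ E^\lambda_{F_n}(B)+2T_n .
$$

The second inequality holds because $C$ is an empirical MV-set, and the third is (2) for $G$. The last holds because $B$ differs from an MV-set of $G$ by a fixed $\nu$-null set [Lemma 2.1(b)], which almost surely contains no observation. $\square$

**Proof of Theorem 3.1.** Take $A=\Gamma_f(\lambda)$ in (3). The strong law of large numbers for $F_n(A)$ and $F_n(B)$ gives

$$
2\liminf_n T_n\ge\kappa(\lambda)\quad\text{a.s.}
$$

Let $\lambda$ run through a sequence along which $\kappa(\lambda)\to\kappa^*$. Together with Lemma 2.1(c), this proves (a) and the "if" part of (b). Conversely, if $F=G$, then $T_n\le2\sup_{C\in\mathcal C}|F_n(C)-F(C)|\to0$ a.s. $\square$

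**Proof of Corollary 3.2.** Let $A=\Gamma_f(\lambda)$ and $B=\Gamma_g(\lambda)$, where $\kappa(\lambda)>2t$, and put $Y_i=1_A(X_i)-1_B(X_i)$. Inequality (3) reads

$$
2T_n\ge\kappa(\lambda)+\bar Y_n-\mathbb EY_1 .
$$

For i.i.d. variables in $[-1,1]$ and $s>0$, the inequality of Hoeffding (1963) states that $P(\bar Y_n-\mathbb EY_1\le-s)\le e^{-ns^2/2}$. Take $s=\kappa(\lambda)-2t$ and let $\kappa(\lambda)\to\kappa^*$.

For the last assertion, note that $x\in\Gamma_f(\lambda)\Delta\Gamma_g(\lambda)$ exactly when $\min(f,g)(x)<\lambda\le\max(f,g)(x)$. By (2) and Tonelli's theorem on the $\sigma$-finite set $\{f+g>0\}$,

$$
\int_0^\infty\kappa(\lambda)\,d\lambda=\tfrac12\int(f-g)^2\,d\nu .
$$

This identity is the known representation of a quadratic score as a mixture of elementary scores; compare Schervish (1989) and Meng, Taylor, Ben Taieb and Li (2020). If $f,g\le M$, then $\kappa$ vanishes on $(M,\infty)$, so the left-hand side is at most $M\kappa^*$. $\square$

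**Proof of Theorem 3.3.** (a) We write out the quantile transformation, which P99 treats as folklore. Since $G(C_G(\alpha))\ge\alpha$, condition (N) forces $G(C_G(0))=0$, and clearly $G(C_G(1))=1$. So the levels $0$ and $1$ almost surely contribute nothing to $S_n$.

The remaining MV-sets form a chain $\mathcal D$ under inclusion. It has a member of every mass in $(0,1)$, and $F=G$ on $\mathcal D$. For each rational $u\in(0,1)$ choose $D_u\in\mathcal D$ of mass $u$, and set

$$
U(x)=\inf\{u:x\in D_u\},\qquad\inf\emptyset=1 .
$$

If $D\in\mathcal D$ has mass $t$, then $D_u\subset D$ for $u<t$ and $D\subset D_u$ for $u>t$. Therefore

$$
\{U<t\}\subset D\subset\{U\le t\}.\tag{4}
$$

It follows that $F\{U<t\}\le t\le F\{U\le t\}$ for all $t\in(0,1)$, so the variables $U(X_i)$ are i.i.d. uniform.

Let $K_n$ be their empirical distribution function. By (4),

$$
K_n(t-)\le F_n(D)\le K_n(t).
$$

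Thus $S_n\le\sup_t|K_n(t)-t|$ a.s. Moreover, $F_n(D)=K_n(t)$ unless $t$ is one of the finitely many jump points of $K_n$. Right continuity then gives $S_n=\sup_t|K_n(t)-t|$ a.s. Kolmogorov's theorem states that $\sqrt n\,\sup_t|K_n(t)-t|\to\sup_t|\mathbb B(t)|$ in distribution [van der Vaart (1998), Chapter 19].

(b) This is Polonik's reduction to (a). Under $F=G$,

$$
|\sqrt n\,T_n-2\sqrt n\,S_n|\le\sup_\alpha|Z_n(C_n(\alpha))-Z_n(C_G(\alpha))| .
$$

For each $\eta>0$, condition (C) shows that, with probability tending to one, the right-hand side is at most the supremum in (E). It therefore tends to zero in probability, and (a) completes the proof. $\square$

**Proof of Proposition 3.4.** The variable $g(X_1)$ is almost surely positive and has no atoms. For each $\alpha\in(0,1)$ there is thus a $\lambda_\alpha>0$ such that $B_\alpha=\Gamma_g(\lambda_\alpha)$ has mass $\alpha$. These sets increase with $\alpha$, and by Lemma 2.1(b) we may take $C_G(\alpha)=B_\alpha$. Also $\nu(C_G(0))\le\nu(\Gamma_g(\lambda))\le1/\lambda$ for every $\lambda>0$, so $C_G(0)$ is a null set. Hence $G(C_G(\alpha))=\alpha$ on $[0,1]$, and (N) holds.

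For $0<\varepsilon<1$ put

$$
\omega(\varepsilon)=\sup_{\lambda>0}G\{|g-\lambda|\le\varepsilon g\}.
$$

The event in braces confines $\log g$ to an interval of length $\log\frac{1+\varepsilon}{1-\varepsilon}$. The distribution function of $\log g(X_1)$ is continuous, hence uniformly continuous. Therefore $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Fix $\delta\in(0,1)$ and suppose that $\sup_{C\in\mathcal C}|F_n(C)-G(C)|\le\delta$. Let $\alpha\in[0,1]$, $C=C_n(\alpha)$ and $\beta=\alpha+\delta$. Then $G(C)\ge\alpha-\delta$.

If $\beta\ge1$, the complements of $C$ and $C_G(\alpha)$ have masses at most $2\delta$ and $\delta$. So $d_G(C,C_G(\alpha))\le3\delta$.

If $\beta<1$, then $F_n(B_\beta)\ge\alpha$, so $\nu(C)\le\nu(B_\beta)$. By (2),

$$
\int_{C\Delta B_\beta}|g-\lambda_\beta|\,d\nu\le G(B_\beta)-G(C)\le2\delta .
$$

We now split the symmetric difference, in a variant of inequality (3.2a) of Polonik (1995). Outside the set $\{|g-\lambda_\beta|\le\varepsilon g\}$ we have $g\le|g-\lambda_\beta|/\varepsilon$. Hence

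$$
d_G(C,B_\beta)\le\omega(\varepsilon)+2\delta/\varepsilon .
$$

Furthermore, $d_G(B_\beta,C_G(\alpha))=\delta$. With $\varepsilon=\sqrt\delta$, the two cases together give

$$
\sup_{\alpha\in[0,1]}d_G(C_n(\alpha),C_G(\alpha))\le\omega(\sqrt\delta)+3\sqrt\delta .
$$

By the Glivenko–Cantelli property, this bound almost surely holds for all large $n$. Let $\delta\to0$ along a sequence. $\square$
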